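# Rotating Away Shape Mismatch: Tight Limits of Element-Wise Variance Alignment in Federated Prototype Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated prototype methods can match the class means of clients whose features still differ in shape. FedCDWA responds by also matching element-wise feature variances. We determine how much of this loss survives one shared rotation of the feature space, with the server's targets recomputed. Such a rotation changes no prediction and removes no covariance mismatch. For $n$ clients, $K$ classes with $(n-1)K\ge2$, and covariances of norm at most one in dimension $d\ge2$, the shape part of the loss left by the best rotation is $\Theta(\min\{1,nK/d\})$ in the worst case. The upper bound follows from a matrix theorem. Any $m$ traceless real symmetric matrices $A_j$ have a common orthonormal basis in which their squared diagonal entries sum to $O(m\|\sum_jA_j^2\|/d)$. This bound is constructive and optimal up to an absolute constant, which is large in our proof. Local minima over rotations have a different threshold, $m\asymp\sqrt d$ instead of $m\asymp d$.

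## 1. Introduction

In prototype-based federated learning (FL), clients share a few statistics per class and pull their representations toward the aggregates (Tan et al., 2022; Chen et al., 2023). Agreement of class means says little about the spread of features around them. FedCDWA (Liu et al., 2026) therefore introduces Prototype–Variance Dual Alignment (PVDA), which also matches the $d$ coordinate variances of each class.

The variance term is the only part of the FedCDWA objective that depends on the choice of feature coordinates. If every encoder is rotated and every classifier undoes the rotation, this term can decrease while the geometry of the features stays the same.

This raises three questions. First, how small can one rotation make the loss for all clients and classes at once? A single covariance matrix can be given a constant diagonal (Fillmore, 1969), but two in general cannot (Damm & Faßbender, 2020). Second, which federations resist every rotation? Third, does local optimization over rotations do as well as global optimization?

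Write $A_j$ for the weighted traceless covariance residuals, $m$ for the dimension of their span, and $\nu=\|\sum_jA_j^2\|$. A random rotation leaves an expected shape loss of at most $2\nu$, and this estimate does not decay with $d$. Our contributions are the following:

- We prove that some rotation always leaves only $O(m\nu/d)$, and that a random walk of polynomial length reaches this value in expectation. No assumption on rank, commutativity or randomness is needed.
- We construct federations in which every rotation leaves at least $m\nu/d$, so the rate is optimal.
- We prove that every local minimum has shape loss $o(\nu)$ when $m=o(\sqrt d)$. For infinitely many $d$, we construct a local minimum of value at least $\nu/8$ with $m\le2\sqrt d$.

## 2. Related Work

### 2.1. Prototype and Moment Alignment

FedProto (Tan et al., 2022) shares class means, and FedHKD (Chen et al., 2023) adds soft predictions. Deep CORAL (Sun & Saenko, 2016) and Berardini et al. (2026) align full covariances. Wu et al. (2026) show that coordinate-wise prototype alignment couples geometry with a choice of basis. Coordinate marginals are well known not to determine a joint distribution, and Lucchetti & Völp (2026) give an example in FL. However, such examples concern specially chosen distributions. Our upper bound holds for every federation.

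### 2.2. Simultaneous Constant Diagonals

A traceless matrix is orthogonally similar to one with zero diagonal (Fillmore, 1969). Isotropic hashing equalizes variances in this way (Kong & Li, 2012). The closest work is that of Damm & Faßbender (2020). For two traceless real matrices, they make all but two diagonal entries vanish, and they prove an analogue for three Hermitian matrices. These results are used in recent commutator bounds (Shen et al., 2026; Tran, 2026). Müller & Tomilov (2021) study constant diagonals of tuples, mainly in infinite dimension. Both they and Damm & Faßbender record a classical $2\times2$ obstruction, which is the building block of our lower bound. For arbitrary finite tuples, we know of no earlier bound on the remaining diagonal that improves the order of the random-rotation estimate.

### 2.3. Random Walks and Quadratic Systems

Barvinok & Rudelson (2022) find one common zero of traceless quadratic forms under a spectral condition. We need a whole orthonormal basis of approximate zeros, with no such condition. Our proof borrows two ideas. The first is a random walk with adaptively chosen covariance, from discrepancy theory (Bansal, 2010; Lovett & Meka, 2015). The second is descent along Hessian eigenvectors (Subag, 2021). The new steps are a comparison of Ky Fan norms on the orthogonal group and a potential that keeps the basis spread out relative to a fixed family of spectral subspaces.

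## 3. Methodology

### 3.1. Problem Formulation

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Client $i$ has encoder $f_i$, classifier $h_i$, and feature covariance $\Sigma_i^c$ for each class $c$ that it holds. It uploads $\operatorname{diag}\Sigma_i^c$.

By Eqs. (13) and (20) of Liu et al. (2026), the server's target is $\operatorname{diag}\bar\Sigma^c$, where $\bar\Sigma^c$ is a convex combination of client covariances. The coefficients depend only on label counts and on the selected neighboring classes.

For $U\in O(d)$, replace each $f_i$ by $U^\top f_i$ and each classifier $h$ by $h(U\,\cdot)$, and recompute all statistics. We keep the neighboring classes fixed. This amounts to rotating the uniformly random slicing directions, which preserves their law. The predictions and the cross-entropy, distillation and prototype losses are unchanged.

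Let $\Delta_i^c=\Sigma_i^c-\bar\Sigma^c$, and let $\omega_i^c\ge0$ be weights summing to one. The averaged variance loss becomes

$$
\sum_{i,c}\omega_i^c\,|\operatorname{diag}(U^\top\Delta_i^cU)|^2=\frac1d\sum_{i,c}\omega_i^c(\operatorname{tr}\Delta_i^c)^2+F(U), \tag{1}
$$

where, with $j=(i,c)$,

$$
F(U)=\sum_j|\operatorname{diag}(U^\top A_jU)|^2,\qquad A_j=\sqrt{\omega_i^c}\Big(\Delta_i^c-\frac{\operatorname{tr}\Delta_i^c}{d}I\Big). \tag{2}
$$

The first term on the right of (1) compares total variances, which needs only one scalar per class. We call $F$ the *shape loss*. It is defined for any finite family of traceless symmetric matrices. Put

$$
m=\dim\operatorname{span}\{A_j\},\qquad \nu=\Big\|\sum_jA_j^2\Big\|,\qquad M=\sum_j\|A_j\|_F^2\le d\nu .
$$

Here $M$ is the true shape mismatch, and it is invariant under rotation. The fourth moments of the sphere give, for Haar-distributed $U$,

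$$
\mathbb E\,F(U)=\frac{2M}{d+2}\le2\nu. \tag{3}
$$

### 3.2. Hessian-Reweighted Rotation Walk

An isotropic walk on rotations converges to the average (3). We modify it in the $O(md)$ directions where the Hessian of $F$ is largest in absolute value. We remove the noise where the curvature is positive and double its variance where the curvature is negative. Appendix A gives the procedure.

### 3.3. Fourier Federation

Assume $(n-1)K\ge2$. Put $L=nK$ and $k=\lfloor\min\{(n-1)K,d\}/2\rfloor$. Choose distinct integers $\phi_1,\dots,\phi_k\in(0,L/2)$ that are not divisible by $n$. This is possible because $(n-1)K$ residues modulo $L$ are not divisible by $n$, and negation pairs them with at most one fixed point.

For $0\le i<n$, $0\le c<K$ and $j=c+Ki$, define

$$
\Sigma_i^c=\frac{I+T_j}2,\qquad
T_j=\bigoplus_{\ell=1}^k\begin{pmatrix}\cos\frac{2\pi j\phi_\ell}{L}&\sin\frac{2\pi j\phi_\ell}{L}\\[2pt] \sin\frac{2\pi j\phi_\ell}{L}&-\cos\frac{2\pi j\phi_\ell}{L}\end{pmatrix}\oplus0_{d-2k}. \tag{4}
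$$

All label counts are equal, and $\omega_i^c=1/L$. These covariances can be realized by finite data, since any $\Sigma\succeq0$ is the empirical covariance of the $2d$ points $\mu\pm\sqrt d\,\Sigma^{1/2}e_a$.

### 3.4. Conference-Matrix Federation

Let $p\equiv1\pmod4$ be a prime power. By Paley (1933), there is a symmetric orthogonal matrix $O$ of order $p+1$ with zero diagonal and all other entries $\pm p^{-1/2}$. Put $o_a=Oe_a$, $\rho=1/(2p)$ and $d=p(p+1)$. For $j,t\in\mathbb Z/p\mathbb Z$, let $\Xi_je_t=e_{j-t}$. Define

$$
V_a=(e_ae_a^\top+\rho\,o_ao_a^\top)\otimes I_p-\frac{1+\rho}{p+1}I_d,\qquad E_j=p^{-1/2}\,O\otimes\Xi_j. \tag{5}
$$

These matrices are symmetric, traceless and of norm at most one. For each of them, say $A$, take two clients with covariances $(I\pm A)/2$ in every class. With equal counts and weights, this federation has the same $F$ and $\nu$ as the family (5), up to a common factor.

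### 3.5. Analysis of the Limits

We now state the results. Their proofs are in Appendix B.

**Theorem 3.1** (Universal Upper Bound). *For every finite family of traceless real symmetric $d\times d$ matrices,*

$$
\min_{U\in O(d)}F(U)\le C_0\,\frac{m\nu}{d},
$$

*where $C_0=4\cdot10^{13}$. Algorithm 1 attains this bound in expectation in $O(d^9\log d)$ steps.*

**Theorem 3.2** (Matching Lower Bound). *The Fourier federation has $m=2k$ and $\nu=1/4$, and satisfies $F(U)\ge m\nu/d=M/d$ for every $U$. Consequently, for $(n-1)K\ge2$,*

$$
\sup\ \min_{U\in O(d)}F(U)=\Theta\big(\min\{1,\ nK/d\}\big),
$$

*where the supremum is over federations with $n$ clients, $K$ classes and $0\preceq\Sigma_i^c\preceq I$.*

**Theorem 3.3** (Threshold for Local Minima).

*(a) For every family as in Theorem 3.1, every local minimizer of $F$ on $O(d)$ satisfies*

$$
F(U)\le\Big(\frac{4m}{\sqrt d}+\frac{16m}d\Big)\nu .
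$$

*(b) The family (5) has $m\le2\sqrt d$ and a local minimizer with $F(U)\ge\nu/8$. Its global minimum is at most $2C_0\nu/\sqrt d$.*

## 4. Comparison Across Regimes

Table 1 collects the guarantees.

*Table 1.* Shape loss under three ways of choosing the rotation.

| Rotation | Bound on $F/\nu$ | Worst case vanishes when |
|---|---|---|
| Haar random, in expectation | $2$ | never |
| Any local minimizer | $4m/\sqrt d+16m/d$ | $m=o(\sqrt d)$ |
| Global minimizer | $\min\{2,\,C_0m/d\}$ | $m=o(d)$ |

**Wide features.** Suppose the mismatch is spread over the feature space, so that $M\asymp d\nu$. A random basis detects a fraction $2/(d+2)$ of $M$. A suitable basis detects only $O(nK/d^2)$ of it.

**The setting of FedCDWA.** Its main experiments use $d=32$ and $(n-1)K\ge90$. There, (3) and Theorem 3.2 place the worst case of $\min_UF(U)/M$ between $1/32$ and $1/17$. At this size Theorem 3.1 adds nothing to (3), because of its constant.

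**Fresh bases.** Suppose variances are measured along a shared Haar basis $U'$ drawn after the encoders are fixed. By (3), $\mathbb E F(UU')=2M/(d+2)$ for every $U$, still with $d$ numbers per class. No other law for $U'$ guarantees more, as averaging over Haar $U$ shows.

## 5. Conclusion

We determined, up to absolute constants, how much shape loss one shared rotation must leave in the worst case. The threshold is $m\asymp d$ for global minima and $m\asymp\sqrt d$ for local minima. The results concern the alignment objective with recomputed targets. They do not show that FedCDWA's training finds these rotations, and they make no claim about test accuracy. A practical constant, and an extension to other fixed linear summaries of the covariance, remain open.

## Impact Statement

This work is theoretical. It cautions against reading a small variance loss as evidence that clients have similar feature distributions.

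## A. Overview of the Rotation Walk

Let $\mathfrak g$ be the space of skew-symmetric $d\times d$ matrices, with inner product $\frac12\operatorname{tr}(X^\top Y)$ and dimension $g=d(d-1)/2$. The Hessian $\nabla^2F(U)$ is the quadratic form $X\mapsto\frac{d^2}{dt^2}F(e^{tX}U)|_{t=0}$ on $\mathfrak g$. We identify quadratic forms with symmetric operators.

**Algorithm 1** Hessian-Reweighted Rotation Walk

1. Set $R=300md$, $h=d^{-4}$ and $U=I$.
2. Repeat $\lceil32d^9\ln d\rceil$ times:
   - Compute orthonormal eigenvectors $X_1,\dots,X_g$ of $\nabla^2F(U)$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_g|$.
   - Set $c_\ell=1-\operatorname{sign}\lambda_\ell$ for $\ell\le2R$, and $c_\ell=1$ otherwise.
   - Draw $\ell$ uniformly. With probability $c_\ell/2$, replace $U$ by $e^{\pm hX_\ell}U$, with a uniformly random sign.
3. Return $U$.

## B. Proofs

Let $\|Y\|_1$ be the trace norm. The Ky Fan norm $\|Y\|_{(r)}$ is the sum of the $r$ largest singular values, padded with zeros if necessary. We use three standard facts (Bhatia, 1997):

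- **(K1)** $\|Y\|_{(r)}$ is an orthogonally invariant norm, and $\|Y\|_{(r)}/r$ is nonincreasing in $r$.
- **(K2)** Deleting the off-diagonal blocks of $Y$ does not increase $\|Y\|_{(r)}$.
- **(K3)** If $\operatorname{rank}Y'\le r$, then $\|YY'\|_1\le\|Y\|_{(r)}\|Y'\|$.

### B.1. Assumptions

**Assumption B.1** (Normalization). The family is $A_1,\dots,A_m$, with $m\ge1$ and $\nu=1$.

This loses no generality. The case $m=0$ is trivial. Mixing the $A_j$ by an orthogonal matrix preserves both $F$ and $\sum_jA_j^2$, and can make all but $m$ of them zero. We then rescale. Neither operation changes Algorithm 1.

**Notation.** Let $q(x,y)=(x^\top A_jy)_{j\le m}$, so that $|q(x,y)|\le|x||y|$. For $U$ with columns $u_a$, put

$$
q_a=q(u_a,u_a),\quad B_a=\sum_j(q_a)_jA_j,\quad w_{ab}=|q(u_a,u_b)|^2,\quad P_a=I-u_au_a^\top,
$$

$$
Z=\sum_aB_au_au_a^\top,\qquad\Lambda=\tfrac12(Z+Z^\top),\qquad S_a=B_a-\Lambda .
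$$

Then $F=\sum_a|q_a|^2$. Tracelessness gives $\sum_aq_a=0$, $\sum_aB_a=0$ and $\operatorname{tr}B_a=0$. Since $\nu=1$, we have $\|B_a\|\le|q_a|$, and the symmetric array $w$ has row sums at most one. Finally,

$$
u_a^\top\Lambda u_a=|q_a|^2,\qquad u_a^\top S_bu_a=\langle q_a,q_b\rangle-|q_a|^2,\qquad S_au_a=(Z-\Lambda)u_a. \tag{6}
$$

Define $J_a:\mathfrak g\to\mathbb R^d$ by $J_aX=Xu_a$, and let $J=(J_1,\dots,J_d)$ map $\mathfrak g$ to $(\mathbb R^d)^d$. Then

$$
J^\top J=2I,\qquad J_a^\top v=vu_a^\top-u_av^\top,\qquad J_aJ_a^\top=P_a .
$$

Bold letters denote block-diagonal operators on $(\mathbb R^d)^d$. For example, $\mathbf S=\bigoplus_aS_a$ and $\mathbf\Lambda=\bigoplus_a\Lambda$.

Fix $\varepsilon=1/300$, $R=300md$, $\beta=d/32$ and $\kappa=10^9$. Let $\mathcal C$ be the set of operators $I-\Theta$ on $\mathfrak g$ with $\Theta$ symmetric, $\|\Theta\|\le1$ and $\operatorname{rank}\Theta\le2R$.

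### B.2. Lemmas

**Lemma B.2** (Hessian Structure). *Let $G(X)=\sum_a|q(u_a,Xu_a)|^2$ and $H=J^\top\mathbf SJ$. Then $\nabla^2F=8G+4H$, $\operatorname{rank}G\le md$ and $\operatorname{tr}H=-dF$. Moreover,*

$$
J_aHJ_a^\top=P_aS_aP_a+\sum_b\big(\langle q_a,q_b\rangle-|q_a|^2\big)u_bu_b^\top, \tag{7}
$$

$$
J_aGJ_a^\top\preceq2N_a,\qquad N_a=\sum_jA_ju_au_a^\top A_j+\sum_bw_{ab}u_bu_b^\top,\qquad\sum_aN_a\preceq2I. \tag{8}
$$

*Proof.* Put $x_a=Xu_a$. Differentiating twice gives

$$
\nabla^2F(X)=8G(X)+4\sum_a\big(x_a^\top B_ax_a+u_a^\top B_aX^2u_a\big).
$$

Since $X^2=-\sum_ax_ax_a^\top$, we have $\sum_au_a^\top B_aX^2u_a=\operatorname{tr}(\Lambda X^2)=-\sum_ax_a^\top\Lambda x_a$. This proves the formula for $\nabla^2F$. The form $G$ is a sum of $md$ squares. By (6), $\operatorname{tr}H=\sum_a\operatorname{tr}(S_aP_a)=-d\operatorname{tr}\Lambda=-dF$.

For $X=J_a^\top v$, we have $Xu_a=P_av$ and $Xu_b=-(v^\top u_b)u_a$ for $b\ne a$. Together with (6), this gives (7). It also gives

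$$
G(X)=|q(u_a,v)-(v^\top u_a)q_a|^2+\sum_{b\ne a}w_{ab}(v^\top u_b)^2\le2v^\top N_av .
$$

Each of the two parts of $N_a$ sums over $a$ to at most $I$. $\square$

**Lemma B.3** (Norm Comparison). *Let $\mathcal E=\|\mathbf S\|_{(R)}$. Then*

$$
\|\mathbf\Lambda\|_{(R)}\le\mathcal E,\qquad\|\mathbf B\|_{(R)}\le2\mathcal E,\qquad\mathcal E\le2\|H\|_{(R)}+3dF+1 .
$$

*Proof.* The average of the cyclic block shifts of $\mathbf S$ is $-\mathbf\Lambda$. This gives the first bound, and $\mathbf B=\mathbf S+\mathbf\Lambda$ gives the second.

By (K2), $\|\bigoplus_aJ_aHJ_a^\top\|_{(R)}\le\|JHJ^\top\|_{(R)}=2\|H\|_{(R)}$. It remains to bound the trace norm of $\mathbf S-\bigoplus_aJ_aHJ_a^\top$. The sums over $b$ in (7) contribute at most $\sum_{a,b}(|q_a||q_b|+|q_a|^2)\le2dF$. Since $u_a^\top S_au_a=0$,

$$
S_a-P_aS_aP_a=S_au_au_a^\top+u_au_a^\top S_a. \tag{9}
$$

By (6), $\sum_a|S_au_a|^2=\|Z-\Lambda\|_F^2\le\|Z\|_F^2\le F$. So the terms (9) contribute at most $2\sqrt{dF}\le dF+1$. $\square$

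**Lemma B.4** (Spectral Net). *For each integer $r\ge1$, there is a family $\mathcal F_r$ of at most $601^m$ orthogonal projections of rank at most $r$ with the following property. If $B\in\operatorname{span}\{A_j\}$ and $\|B\|_{(r)}\le\tau r$, then for some $Q\in\mathcal F_r$,*

$$
B(I-Q)=B'+B'',\qquad\|B'\|_1\le\varepsilon\tau r,\qquad\|B''\|\le2\tau .
$$

*Proof.* Give the span the norm $\|\cdot\|_{(r)}/r$. Its unit ball contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^m=601^m$. For each net point $\hat B$, let $Q$ project onto eigenvectors for its $\min\{r,d\}$ eigenvalues of largest absolute value. Then $\|\hat B(I-Q)\|\le1$.

Write $B=\tau\hat B+Y$ with $\|Y\|_{(r)}\le\varepsilon\tau r$. The part of $Y$ carried by its $r$ largest singular values has trace norm at most $\varepsilon\tau r$. The rest has operator norm at most $\varepsilon\tau$. Multiplying by $I-Q$ finishes the proof. $\square$

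These families do not depend on $U$. List the members of $\mathcal F_1,\dots,\mathcal F_R$ as $Q_\alpha$, with $r_\alpha=r$ for those from $\mathcal F_r$. Add one index with $Q_\alpha=0$ and $r_\alpha=0$. Define

$$
M_\alpha=\tfrac12\Big(Q_\alpha+\sum_jA_jQ_\alpha A_j\Big),\qquad\psi(u)=\ln\sum_\alpha e^{\beta u^\top M_\alpha u-r_\alpha},\qquad\Psi(U)=\sum_a\psi(u_a).
$$

Then $0\preceq M_\alpha\preceq I$, $\operatorname{tr}M_\alpha\le r_\alpha$ and $\psi\ge0$. Keeping a single term of the sum gives, for every $\alpha$ and $u$,

$$
|Q_\alpha u|^2+\sum_j|Q_\alpha A_ju|^2\le\frac{64}{d}\big(r_\alpha+\psi(u)\big). \tag{10}
$$

**Lemma B.5** (Shape Loss Drift). *For every $U$, there is $C\in\mathcal C$ such that*

$$
\operatorname{tr}(C\nabla^2F)\le-dF+\kappa(R+\Psi)/d .
$$

*Proof.* We remove at most $md$ directions, so that little of $G$ remains and little of $H$ is lost.

**Part 1: Spectral truncation.** Put $\tau=2\mathcal E/R$. Let $r_a$ be the least integer $r\ge1$ with $\|B_a\|_{(r)}\le\tau r$. By Lemma B.3, $r_a\le R$.

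Let $R'=\sum_a(r_a-1)$. If $R'\ge R$, minimality would give $\|\mathbf B\|_{(R')}\ge\sum_a\|B_a\|_{(r_a-1)}>\tau R'$. This contradicts (K1), because $\|\mathbf B\|_{(R)}\le\tau R$. Hence $\sum_ar_a\le R+d\le2R$.

Choose $Q_a\in\mathcal F_{r_a}$ for $B_a$ by Lemma B.4. Let $W$ project onto eigenvectors for the $\min\{R/d,d\}$ eigenvalues of $\Lambda$ of largest absolute value. Then $\|\Lambda(I-W)\|\le\|\mathbf\Lambda\|_{(R)}/R\le\mathcal E/R$. Since $md=\varepsilon R$,

$$
\|\mathbf B(I-\mathbf Q)\|_{(md)}\le2\varepsilon\tau R+2\tau md=8\varepsilon\mathcal E,\qquad\|\mathbf\Lambda(I-\mathbf W)\|_{(md)}\le\varepsilon\mathcal E. \tag{11}
$$

**Part 2: Removed directions.** Put $\Omega=J^\top(\mathbf Q+\mathbf W)J$. Let $\mathcal X$ be spanned by the eigenvectors of $\Omega$ with eigenvalue at least $\varepsilon^2$. Let $P$ be the orthogonal projection onto $\mathcal X\oplus(\mathcal X^\perp\cap\ker G)$, and put $D=I-P$.

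Then $\operatorname{rank}D\le md$, and the range of $D$ lies in $\mathcal X^\perp$. The latter gives $\|\mathbf QJD\|\le\varepsilon$ and $\|\mathbf WJD\|\le\varepsilon$. Write

$$
HD=J^\top\Big[\mathbf B\mathbf QJD-\mathbf\Lambda\mathbf WJD+\big(\mathbf B(I-\mathbf Q)-\mathbf\Lambda(I-\mathbf W)\big)JD\Big].
$$

By (K3), (11) and Lemma B.3,

$$
\|HD\|_1\le\sqrt2\,(2+1+9\sqrt2)\,\varepsilon\mathcal E\le\mathcal E/12. \tag{12}
$$

**Part 3: Remaining part of $G$.** By (10) and the row sums of $w$,

$$
\sum_a\operatorname{tr}(Q_aN_a)=\sum_{a,j}|Q_aA_ju_a|^2+\sum_{a,b}w_{ab}|Q_au_b|^2\le\frac{128}{d}(2R+\Psi).
$$

With (8), this gives

$$
\operatorname{tr}(G\Omega)\le2\sum_a\operatorname{tr}(Q_aN_a)+4\operatorname{rank}W\le516(R+\Psi)/d .
$$

The projection onto $\mathcal X$ is at most $\varepsilon^{-2}\Omega$, and $G$ vanishes on the other summand of the range of $P$. Therefore

$$
\operatorname{tr}(GP)\le516\,\varepsilon^{-2}(R+\Psi)/d. \tag{13}
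$$

**Part 4: Reweighting.** Take orthonormal eigenvectors for the $\min\{R,g\}$ eigenvalues of $PHP$ of largest absolute value. Let $\Theta_0$ multiply each by the sign of its eigenvalue and vanish on their complement. Put $C=P-\Theta_0$.

Since $\Theta_0=P\Theta_0P$, we have $C\in\mathcal C$ and $0\preceq C\preceq2P$. Also $H-PHP=HD+DHP$ has trace norm at most $2\|HD\|_1$. Hence

$$
\begin{aligned}
\operatorname{tr}(CH)&=-dF-\operatorname{tr}(HD)-\|PHP\|_{(R)}\\
&\le-dF+3\|HD\|_1-\|H\|_{(R)}\\
&\overset{(a)}\le-dF+\mathcal E/4-\|H\|_{(R)}\overset{(b)}\le-\frac{dF}4+\frac14,
\end{aligned}
$$

where (a) uses (12) and (b) uses Lemma B.3. Thus $\operatorname{tr}(C\nabla^2F)\le-dF+1+16\operatorname{tr}(GP)$. Now apply (13), with $R/d\ge1$ and $1+16\cdot516\cdot300^2\le\kappa$. $\square$

**Lemma B.6** (Potential Drift). *For every $U$ and every $C\in\mathcal C$,*

$$
\operatorname{tr}(C\nabla^2\Psi)\le-\frac d4\Psi+\frac32dR,\qquad\Psi\le\frac{d^2}{32}+R .
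$$

*Proof.* Let $\mathbb E_a$ average over $\alpha$ with probabilities proportional to $e^{\beta u_a^\top M_\alpha u_a-r_\alpha}$. Put

$$
\bar M_a=\mathbb E_aM_\alpha,\qquad s=\beta\sum_au_a^\top\bar M_au_a,\qquad\bar r=\sum_a\mathbb E_ar_\alpha .
$$

Then $\Psi$ equals $s-\bar r$ plus the entropies of these $d$ distributions. By Gibbs' inequality, the $a$-th entropy is at most $\frac12\mathbb E_ar_\alpha+\ln\sum_\alpha e^{-r_\alpha/2}$. The last sum is at most $601^m/(1-e^{-1/2})\le e^{8m}$. Hence

$$
0\le\Psi\le s-\bar r/2+R. \tag{14}
$$

Since $s\le\beta d$, the second claim follows.

The second derivative of a log-sum-exp is the mean second derivative of its exponents plus the variance of their first derivatives. Bound this variance by the second moment, and treat the $X^2$ term as in Lemma B.2. This gives $\nabla^2\Psi\preceq J^\top(\mathbf Y-\mathbf\Gamma)J$, where

$$
Y_a=2\beta\bar M_a+4\beta^2\,\mathbb E_a[M_\alpha u_au_a^\top M_\alpha]\succeq0,\qquad\Gamma=\beta\sum_a(\bar M_au_au_a^\top+u_au_a^\top\bar M_a).
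$$

Using $0\preceq C\preceq2I$, $M_\alpha^2\preceq M_\alpha$ and $\bar r\le2(s+R)$, we obtain

$$
\operatorname{tr}(CJ^\top\mathbf YJ)\le2\sum_a\operatorname{tr}Y_a\le4\beta\bar r+8\beta s\le\frac{ds}2+\frac{dR}4 .
$$

Next, $\operatorname{tr}\Gamma=2s$ and $\|\Gamma\|_F^2\le4\beta^2\sum_a|\bar M_au_a|^2\le4\beta s$. Writing $C=I-\Theta$, we have $\|J\Theta J^\top\|_F\le2\sqrt{2R}$. By Cauchy–Schwarz,

$$
\operatorname{tr}(CJ^\top\mathbf\Gamma J)\ge2(d-1)s-2\sqrt{2R}\sqrt{4\beta sd}\ge ds-d\sqrt{Rs}\ge\frac34ds-dR .
$$

Therefore $\operatorname{tr}(C\nabla^2\Psi)\le-ds/4+5dR/4$. Finally, (14) gives $s\ge\Psi-R$. $\square$

### B.3. Theorems

**Proof of Theorem 3.1.** Work under Assumption B.1, and put $\Phi=F+8\kappa\Psi/d^2\ge F$. At a step of Algorithm 1, let $C$ have eigenvectors $X_\ell$ and eigenvalues $c_\ell$. By (K3), it minimizes $\operatorname{tr}(C\nabla^2F)$ over $\mathcal C$. So it satisfies both Lemma B.5 and Lemma B.6, and

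$$
\operatorname{tr}(C\nabla^2\Phi)\le-dF-\frac{\kappa\Psi}d+\frac{13\kappa R}d\le-\frac d8\Phi+\frac{13\kappa R}{d}. \tag{15}
$$

Next we bound the discretization error. A unit vector $X\in\mathfrak g$ has $\|X\|\le1$, so all derivatives of $e^{tX}u_a$ have length at most one. Thus $|F'''|\le64d$, and the $k$-th derivative of each exponent in $\psi$ is at most $2^k\beta$ in absolute value. It follows that $|\psi'''|\le8\beta+24\beta^2+64\beta^3\le d^3/10$, and hence $|\Phi'''|\le\kappa d^2$.

The random sign cancels the first-order term. By Taylor's formula and (15), the next iterate $U^+$ satisfies

$$
\mathbb E[\Phi(U^+)\mid U]\le\Phi+\frac{h^2}{4g}\operatorname{tr}(C\nabla^2\Phi)+\frac{\kappa d^2h^3}6\le\Phi-\delta\Big(\Phi-\frac{112\kappa R}{d^2}\Big),
$$

where $\delta=h^2d/(32g)\in[d^{-9}/16,1)$. By Lemma B.6, initially $\Phi-112\kappa R/d^2\le d+\kappa/4\le\kappa R$. After $\lceil32d^9\ln d\rceil$ steps this bound has contracted by a factor of at least $d^2$. Therefore

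$$
\mathbb E\,F(U)\le113\,\kappa R/d^2\le C_0\,m/d.\qquad\square
$$

**Proof of Theorem 3.2.** No $\phi_\ell$ is divisible by $n$, so $\sum_iT_{c+Ki}=0$ for each class $c$. Equal label counts give equal aggregation weights. Hence every target is $I/2$, both before and after inter-class refinement.

Thus $A_j=T_j/(2\sqrt L)$, and $\sum_jA_j^2$ is one quarter of a projection of rank $2k$. This gives $\nu=1/4$ and $M=k/2$. The $2k$ sine and cosine sequences in (4) are orthogonal and have mean square $1/2$, so $m=2k$.

Let $x^{(\ell)}=(x_1,x_2)$ be the component of $x$ in the $\ell$-th plane. Since $(x_1^2-x_2^2)^2+(2x_1x_2)^2=|x^{(\ell)}|^4$, orthogonality gives

$$
\sum_j(x^\top A_jx)^2=\frac18\sum_{\ell=1}^k|x^{(\ell)}|^4 .
$$

Every orthonormal basis has $\sum_a|u_a^{(\ell)}|^2=2$. By Cauchy–Schwarz, $F(U)\ge\frac k8\cdot\frac4d=m\nu/d$.

Since $k\ge\min\{nK,d\}/6$, the supremum is at least $\frac1{12}\min\{1,nK/d\}$. Conversely, every admissible federation has $\|\Delta_i^c\|\le1$, hence $\nu\le4$, and $m\le nK$. By (3) and Theorem 3.1, the supremum is at most $\min\{8,\,4C_0nK/d\}$. $\square$

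**Proof of Theorem 3.3.**

**Part (a).** Work under Assumption B.1. At a local minimizer, $H\succeq-2G$. Sum (7) over $a$, using (6), (9) and the skew-symmetry of $Z-\Lambda$. This gives $\sum_aJ_aHJ_a^\top=-d\Lambda-FI$. Hence, by (8),

$$
d\Lambda\preceq2\sum_aJ_aGJ_a^\top\preceq8I .
$$

We also have $\sum_aG(J_a^\top u_b)=2\sum_{a\ne b}w_{ab}\le2$. Evaluating the first inequality at $u_b$ therefore gives $d|q_b|^2\le4$.

Thus $S_a\succeq-(2/\sqrt d+8/d)I$ and $H\succeq-(4/\sqrt d+16/d)I$. Since $H$ is nonnegative on $\ker G$, it has at most $md$ negative eigenvalues. Consequently,

$$
dF=-\operatorname{tr}H\le md\,(4/\sqrt d+16/d).
$$

**Part (b).** Since $e_a\perp o_a$,

$$
\sum_aV_a=0,\qquad\sum_aV_a^2=\Big(1+\rho^2-\frac{(1+\rho)^2}{p+1}\Big)I\preceq I,\qquad\sum_jE_j^2=I .
$$

So $m\le2p\le2\sqrt d$ and $\nu\le2$. Theorem 3.1 gives the bound on the global minimum.

Let $U$ have columns $o_a\otimes e_t$, and fix one column $u=o_a\otimes e_t$. Then

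$$
u^\top E_ju=0,\qquad y_b:=u^\top V_bu=\frac\rho{p+1}-\rho\,\delta_{ab}.
$$

Hence $F(U)=d|y|^2=\rho^2p^2=1/4\ge\nu/8$. It suffices to show that $u$ locally minimizes $\sum_b(x^\top V_bx)^2+\sum_j(x^\top E_jx)^2$ on the unit sphere.

Decompose a unit vector orthogonally as $x=x_0+x_1+x_2$. Here $x_0\in o_a\otimes\mathbb R^p$, $x_1\in e_a\otimes\mathbb R^p$, and $x_2$ is orthogonal to both subspaces. Since $\sum_by_bV_b=-\rho V_a$, convexity of the squared norm gives

$$
\sum_b(x^\top V_bx)^2\ge|y|^2-2\rho\,(x^\top V_ax-u^\top V_au)\ge|y|^2-\frac{|x_1|^2}p+2\rho^2|x_2|^2. \tag{16}
$$

Each $E_j$ exchanges the first two subspaces and preserves the third. Hence $x^\top E_jx=2x_1^\top E_jx_0+x_2^\top E_jx_2$. Since $E_ju=p^{-1/2}e_a\otimes e_{j-t}$, we have $\sum_j(x_1^\top E_ju)^2=|x_1|^2/p$. By continuity, $\sum_j(x_1^\top E_jx_0)^2\ge|x_1|^2/(2p)$ for all $x$ near $u$. The inequality $(s+s')^2\ge s^2/2-s'^2$ now gives

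$$
\sum_j(x^\top E_jx)^2\ge\frac{|x_1|^2}p-|x_2|^4. \tag{17}
$$

The sum of (16) and (17) is at least $|y|^2$ once $|x_2|^2\le2\rho^2$. Thus $U$ is a local minimizer. $\square$
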